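# Cramér–Rao Efficient Identification with Binary-Valued Observations at Asymptotically Constant Cost per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much computation is needed to identify a finite impulse response (FIR) system of order $n$ from binary-valued observations at the Cramér–Rao (CR) bound. The known efficient recursions for general persistently exciting inputs spend at least order $n^2$ operations on each sample. We construct a randomized projection-free algorithm that needs no prior bound on the parameter and attains the CR bound for every $n$. Its worst-case cost at time $k$ is $O(1+\log^2(2n)/\log(2nk))$ operations. This is $O(\log 2n)$ at all times, and is bounded independently of the order once $k\ge n^{\log n}$. The algorithm treats every sample in low precision and one random sample per block in full precision. We prove a finite-sample error expansion with explicit dependence on $n$, which allows feedback, non-Gaussian noise and weak excitation. For regressors without shift structure the cost is $O(n)$, and this order is shown to be optimal.

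## 1 Introduction

A binary sensor reports only on which side of a threshold a signal lies. Such sensors are common in industrial monitoring and in networks of limited bandwidth, and identification from their readings has been studied since [1]. Each reading carries little information, so records are long. An algorithm should therefore waste none of the information and spend little on each sample. The first requirement is asymptotic efficiency: the error covariance should approach the CR bound.

One family of algorithms projects the estimate onto a known bounded set. It includes the scalar-gain recursion of [2], the quasi-Newton recursions of [3, 4] for non-persistent excitation, and the information-based recursion of [5]. The last is efficient under a condition on the noise density. The matrix-gain versions update an $n\times n$ matrix and solve a constrained minimization at every step.

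A second family avoids projection. Empirical measure methods [1, 6] are efficient and only need to count, but they rely on periodic inputs. For general persistently exciting (PE) inputs, Han, Wang and Zhao [7] replaced the projection by a scalar cut-off. They proved that their information-matrix projection-free (IMPF) algorithm is efficient when $n=1$. The strongest subsequent result known to us is due to Li, Shao, Zhang and Zhao [8]. Their two-step algorithm is efficient for every $n$, needs no prior bound, and allows feedback. Both algorithms cost order $n^2$ operations per sample.

Cheaper methods exist in neighbouring settings. For independent and identically distributed (i.i.d.) data, averaging [9] and subsampled Newton steps [10] give the optimal limit distribution at cost $O(n)$; see [11] for an offline counterpart. For unquantized outputs, block adaptive filters exploit the shift structure of FIR regressors through the fast Fourier transform (FFT) [12, 13]. We know of no efficient algorithm for binary observations and general PE inputs whose cost is sublinear in $n$.

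This paper makes three contributions.

- We introduce a two-rate projection-free (TRPF) algorithm that attains the CR bound for FIR systems of every order. Its worst-case cost per sample is $O(\log 2n)$ from the start and $O(1)$ eventually, with $O(n^2)$ memory (Corollary 1). This extends the efficiency conclusion of [7] to all orders, and eventually removes the entire factor $n^2$ from the cost in [7, 8].
- We bound the distance between the estimation error and its ideal first-order term at each finite time (Theorem 2). Efficiency follows under the feedback conditions of [8]. For deterministic inputs it also follows, at cost $O(\log 2n)$, when the excitation grows only like $(\log k)^{2+\gamma}$ with $\gamma>0$ (Theorem 3).
- For unstructured regressors the algorithm costs $O(n)$ per sample. Any estimator that is uniformly within a constant factor of the CR bound must read order $n$ entries per sample (Theorem 5).

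Several ingredients are borrowed. The cut-off comes from [7]. Linearizing the score about a pilot estimate is the classical one-step method, used recursively in [8]. Subsampling the information matrix appears in [10, 11], FFT block processing in [12], and packing several integers into one number is Kronecker substitution [14]. Our rounding correction is the difference estimator of survey sampling [15]. Low precision has also been combined with variance reduction in optimization [16]. What is new is the proof that full efficiency survives when all but a fraction $n^{-2}$ of the data are processed only at a precision far coarser than $k^{-1/2}$, together with the resulting cost bound.

Section 2 states the problem. Section 3 presents the algorithm and its error expansion. Sections 4 and 5 treat efficiency and complexity, Section 6 concludes, and the Appendix contains three auxiliary lemmas.

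## 2 Problem formulation

### 2.1 System description

The system and the sensor are
$$
y_k=\phi_k^T\theta+d_k,\qquad s_k=I_{\{y_k\le C\}},\qquad k\ge1. \tag{1}
$$
The parameter $\theta\in\mathbb R^n$ is unknown, the threshold $C$ is known, and $(\phi_k,s_k)$ is observed. We speak of *shift regressors* when
$$
\phi_k=(u_k,u_{k-1},\dots,u_{k-n+1})^T \tag{2}
$$
for a scalar input $u_k$, as in an FIR system. The structure (2) is used only in counting operations. We write $\|\cdot\|$ for the Euclidean or operator norm.

### 2.2 Assumptions

Let $(\mathcal F_k)$ be a filtration.

**Assumption 1.** The noise $d_k$ is $\mathcal F_k$-measurable and independent of $\mathcal F_{k-1}$. It has a known distribution function $F$ with a positive, locally Lipschitz density $f$.

**Assumption 2.** The regressor $\phi_k$ is $\mathcal F_{k-1}$-measurable. For some constant $b\ge1$, which need not be known, $\|\phi_k\|_\infty$, $\|\theta\|$ and $|\phi_k^T\theta|$ are at most $b$.

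**Assumption 3.** There are deterministic numbers $\lambda_k\ge0$, tending to infinity, such that $\Gamma_k:=\sum_{i\le k}\phi_i\phi_i^T\ge\lambda_kI$ almost surely (a.s.).

We call the input PE if one can take $\lambda_k=\delta k$ for some $\delta>0$ and all large $k$. The hypotheses of [7] and of [8] each imply Assumptions 1–3 with a PE input.

Define
$$
p(z)=F(C-z),\quad g(z)=f(C-z),\quad \alpha=\frac{g}{p(1-p)},\quad \beta=\alpha g,\quad w(z,s)=\alpha(z)(p(z)-s).
$$
With $x_i=\phi_i^T\theta$, the score and the conditional information are
$$
S_k=\sum_{i\le k}w(x_i,s_i)\phi_i,\qquad J_k=\sum_{i\le k}\beta(x_i)\phi_i\phi_i^T .
$$
The sequence $S_k$ is a martingale with predictable quadratic variation $J_k$. Put $\Delta_k=(\mathbb EJ_k)^{-1}$. This is the CR bound whenever the input is generated from the observed past by a rule that does not involve $\theta$.

**Cost model.** Real arithmetic is exact, as in the operation counts of [7, 8]. Each of the following is one operation:

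- an arithmetic step, a comparison or a memory access;
- an evaluation of $F$, $f$, an elementary function or a design constant;
- the draw of a random index;
- at time $k$, taking the integer part of a number of size $(2nk)^{O(1)}$.

The last restriction limits integers to $O(\log 2nk)$ bits, so unlimited data cannot be packed into one number. Order $\log k$ bits are needed anyway to store one coordinate to accuracy $k^{-1/2}$.

## 3 The TRPF algorithm and its convergence properties

An efficient estimator must include almost every observation in its score. The information matrix and the point of linearization need only be consistent, so a small subsample suffices for them. We divide time into blocks
$$
\mathcal B_j=\{(j-1)L+1,\dots,jL\}
$$
and perform matrix operations at one index $\tau_j$ per block. The index is random, because a fixed position could see only one direction of a periodic input.

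The remaining cost is that of the score, which we compute from coarsely rounded data. Rounding can cause a bias much larger than $k^{-1/2}$. We cancel it by measuring the rounding error at $\tau_j$ and multiplying by $L$.

The algorithm uses the cut-off $\operatorname{cut}_j(x)=\max\{-M_j,\min\{x,M_j\}\}$ and a gain $K_j$.

**Assumption 4.** The deterministic design sequences $1\le M_j\le K_j$ are nondecreasing. On $[-M_j,M_j]$, the functions $g,\alpha,\beta$ take values in $[1/K_j,K_j]$ and are $K_j$-Lipschitz. Moreover, $K_j=(\log j)^{o(1)}$, and $M_{j_0}\ge b$ for some $j_0$.

**Remark 1.** Such sequences exist under Assumption 1. If $b$ is known, they can be constant. Otherwise let $M_j\to\infty$ slowly enough. For $N(0,\sigma^2)$ noise one can take $M_j=1+(\log\log(j+2))^{1/3}$ and $K_j=K_0e^{2M_j^2/\sigma^2}$, where $K_0$ depends only on $\sigma$ and $C$.

---

**Algorithm 1 (TRPF).** Choose an integer $1\le L\le n^2$ and a precision exponent $a\in(0,1]$. Set $\vartheta_0=\Psi_0=0$, $\Pi_0=I/n$ and $P_0=I$. When block $\mathcal B_j$ is complete, do the following.

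*Step 1: Coarse score.* Put $Q_j=\lceil n^3(jL)^a\rceil$ and $\rho_j=\max\{1,\|\vartheta_{j-1}\|_\infty\}$. Let $[x]_j=\lfloor Q_jx\rfloor/Q_j$, applied entrywise. For $i\in\mathcal B_j$ define
$$
\phi_i^\circ=[\phi_i]_j,\qquad
z_i^\circ=\operatorname{cut}_j\!\big(\rho_j\,\phi_i^{\circ T}[\vartheta_{j-1}/\rho_j]_j\big),\qquad
w_i^\circ=[w(z_i^\circ,s_i)]_j .
$$
Compute $Y_j=\sum_{i\in\mathcal B_j}w_i^\circ\phi_i^\circ$.

*Step 2: Sampled correction.* Draw $\tau=\tau_j$ uniformly from $\mathcal B_j$. With $\phi=\phi_\tau$, $s=s_\tau$ and $z=\operatorname{cut}_j(\phi^T\vartheta_{j-1})$, set
$$
\begin{aligned}
\Psi_j&=\Psi_{j-1}+Y_j+L\big\{(w(z,s)+\beta(z)z)\phi-w_\tau^\circ\phi_\tau^\circ\big\},\\
P_j^{-1}&=P_{j-1}^{-1}+L\beta(z)\phi\phi^T .
\end{aligned} \tag{3}
$$

*Step 3: Pilot estimate.* Set
$$
\begin{aligned}
\Pi_j^{-1}&=\Pi_{j-1}^{-1}+\phi\phi^T,\\
\vartheta_j&=\vartheta_{j-1}-\Pi_j\phi\big\{\phi^T\vartheta_{j-1}-z+K_j(s-p(z))\big\}.
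\end{aligned} \tag{4}
$$

*Output.* The estimate at time $k$ is $\hat\theta_k=P_m\Psi_m$, where $m=\max\{0,\lfloor k/L\rfloor-1\}$.

---

The matrices $P_j$ and $\Pi_j$ are updated by the Sherman–Morrison formula. The delay in the output allows each block to be processed while the next one arrives.

The index $\tau_j$ is independent of $\mathcal G_j:=\mathcal F_{jL-1}\vee\sigma(d_{jL})$ and is included in $\mathcal F_{jL}$. Later inputs may therefore depend on the estimates.

For the analysis, put $\tilde\theta_k=\hat\theta_k-\theta$ and, for every $i\in\mathcal B_j$,
$$
z_i=\operatorname{cut}_j(\phi_i^T\vartheta_{j-1}),\qquad e_i=z_i-x_i,\qquad t_i=\phi_i^T\vartheta_{j-1}-z_i .
$$
Throughout this section fix $q\ge2$ and $k\ge2$, and write $K=K_k$, $\ell=\log k$ and $N=mL$. The notation $X\lesssim Y$ means $X\le cK^{c'}Y$, where $c'$ is absolute and $c$ depends only on $q,b,j_0$. "With high probability" means outside an event of probability at most $k^{-3q-3}$.

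The first result shows that the pilot predicts all samples well, including those it never uses. No excitation is needed.

**Theorem 1.** Let Assumptions 1, 2 and 4 hold, and let $m\ge j_0$. With high probability,
$$
\max_{j\le m}\|\vartheta_j-\theta\|^2\lesssim\ell,\qquad \sum_{i\le N}e_i^2\lesssim Ln\ell . \tag{5}
$$

*Proof.* Let $V_j=(\vartheta_j-\theta)^T\Pi_j^{-1}(\vartheta_j-\theta)$. For a given $j\le m$, drop the subscript $\tau_j$ and put $v=K_j(s-p(z))$ and $h_j=\phi^T\Pi_j\phi$. Then $|v|\le K$ and $|e|\le2K$.

Since $\phi^T\Pi_{j-1}\phi\le b^2$, we have $h_j\le1-2\kappa$ with $\kappa=1/(2+2b^2)$. Since $\phi^T(\vartheta_{j-1}-\theta)=t+e$, recursion (4) gives
$$
V_j-V_{j-1}=(t+e)^2-2(t+e)(t+v)+h_j(t+v)^2 . \tag{6}
$$
The right side is at most $(e-v)^2$. Hence $V_j\le nb^2+9j_0K^2$ for $j<j_0$.

Now let $j\ge j_0$. Then $|x|\le M_j$, so $te\ge0$. Put $\xi_i=K_j(s_i-p(x_i))$ for $i\in\mathcal B_j$. By the mean value theorem and Assumption 4, $v=\xi+\mu e$ with $\mu\ge1$. Thus
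$$
(t+e)v\ge e^2+(t+e)\xi .
$$
Also, $2h_j|tv|\le\kappa t^2+h_j^2v^2/\kappa$ yields
$$
h_j(t+v)^2\le(1-\kappa)t^2+2h_jK^2/\kappa .
$$
Substituting both inequalities in (6),
$$
V_j-V_{j-1}\le-e^2-\kappa t^2-2(t+e)\xi+2h_jK^2/\kappa .
$$
Because $e^2/2+\kappa t^2\ge\kappa(t+e)^2/2$, it follows that
$$
V_j+\tfrac12e_{\tau_j}^2\le V_{j-1}+\zeta_{\tau_j}+\frac{2K^2}{\kappa}h_j,
\qquad
\zeta_i:=-2(t_i+e_i)\xi_i-\frac\kappa2(t_i+e_i)^2 . \tag{7}
$$

Given $\mathcal F_{i-1}$, the variable $\xi_i$ is centred and lies in an interval of length at most $K$. With $\nu=\kappa/K^2$, Hoeffding's lemma gives $\mathbb E[\exp(\nu\zeta_i)\mid\mathcal F_{i-1}]\le1$. Averaging over the independent index $\tau_j$ gives
$$
\mathbb E[\exp(\nu\zeta_{\tau_j})\mid\mathcal F_{(j-1)L}]\le1 .
$$
By the maximal inequality for nonnegative supermartingales, all partial sums of $\sum_{j=j_0}^m\zeta_{\tau_j}$ are at most $y/\nu$, with probability at least $1-e^{-y}$.

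Next, $h_j=1-\det\Pi_j/\det\Pi_{j-1}$, so
$$
\sum_{j\le m}h_j\le\log\frac{\det\Pi_0}{\det\Pi_m}\le n\log(1+mb^2/n).
$$
Take $y=(3q+4)\ell$ and sum (7). We obtain
$$
\max_{j\le m}V_j+\sum_{j\le m}e_{\tau_j}^2\lesssim n\ell . \tag{8}
$$
As $\Pi_j^{-1}\ge nI$, this proves the first bound in (5).

For the second, put $\omega_j=e_{\tau_j}^2/(4K^2)\in[0,1]$. Its conditional mean given $\mathcal G_j$ is $\bar\omega_j=\sum_{i\in\mathcal B_j}e_i^2/(4K^2L)$. The inequality $\exp(-x)\le1-x/2$ on $[0,1]$ gives $\mathbb E[\exp(\bar\omega_j/2-\omega_j)\mid\mathcal G_j]\le1$. Hence, with probability at least $1-e^{-y}$,
$$
\sum_{j\le m}\bar\omega_j\le2\sum_{j\le m}\omega_j+2y .
$$
Together with (8), this completes the proof. ∎

**Remark 2.** The Lyapunov function and the determinant bound follow the least-squares analysis of [17] and its binary version in [3]. The term $\phi^T\vartheta_{j-1}-z$ in (4) pulls back large predictions. It plays the part of the accelerated coefficient of [7], but does not multiply the noise.

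We now compare $\tilde\theta_k$ with the ideal error $J_k^{-1}S_k$. Define
$$
r_k=J_k^{1/2}\big(\tilde\theta_k-J_k^{-1}S_k\big),\qquad H_k=\sum_{i\le k}i^{-2a}.
$$

**Theorem 2.** Let Assumptions 1–4 hold. There are an absolute constant $c_1$ and a constant $c_0=c_0(q,b,j_0)$ with the following property. If $k\ge2$ and
$$
\varepsilon_k:=c_0K_k^{c_1}\,\frac{\big(Ln^{3/2}+\sqrt{H_k/n}\,\big)\log k}{\sqrt{\lambda_k}}\le1, \tag{9}
$$
then
$$
\mathbb P(\|r_k\|>\varepsilon_k)\le k^{-q},\qquad \mathbb E\|r_k\|^q\le\varepsilon_k^q .
$$

*Proof.* Write $\lambda=\lambda_k$, $\Gamma=\Gamma_k$, $J=J_k$, $R=P_m^{-1}$ and $\eta=(Ln^2\ell/\lambda)^{1/2}$. Note that $\lambda\le\operatorname{tr}\Gamma/n\le kb^2$. For large $c_0$, condition (9) therefore implies
$$
k\ge n,\qquad m\ge j_0,\qquad\lambda\ge1,\qquad \eta\le\frac{2}{c_0K^{c_1}}\le1 . \tag{10}
$$
The constants hidden in $\lesssim$ below do not depend on $c_0$ and $c_1$, which are fixed at the end. All $x_i$, $z_i$ and $z_i^\circ$ that occur lie in $[-M_m,M_m]$. In particular, $J\ge\Gamma/K$. We work on the event (5).

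**Step 1: Rounding.** The entries of $[\vartheta_{j-1}/\rho_j]_j$ lie in $[-1,1]$, and the cut-off is 1-Lipschitz. Hence
$$
|z_i^\circ-z_i|\le(1+b)n\rho_j/Q_j,\qquad i\in\mathcal B_j .
$$
Define
$$
D_i=\big(w(z_i,s_i)+\beta(z_i)e_i\big)\phi_i-w_i^\circ\phi_i^\circ .
$$
On $[-M_m,M_m]$, the function $w(\cdot,s)$ is bounded by $K$ and is $2K^2$-Lipschitz. Therefore, on every sample path,
$$
\|D_i\|_\infty\lesssim1,\qquad \|D_i\|_\infty\lesssim|e_i|+n\rho_j/Q_j .
$$
On (5) we have $\rho_j^2\lesssim\ell$. Also $\sum_{j\le m}LQ_j^{-2}\le n^{-6}H_k$. Thus
$$
\sum_{i\le N}\|D_i\|_\infty^2\lesssim\ell\,(Ln+n^{-4}H_k). \tag{11}
$$

**Step 2: The score.** By (3),
$$
R\tilde\theta_k=\Psi_m-R\theta=-\theta+\sum_{j\le m}(Y_j+LD_{\tau_j}).
$$
Add and subtract $\sum_{i\le N}D_i$. The rounded terms cancel in $\sum_jY_j+\sum_iD_i$, and we obtain
$$
R\tilde\theta_k=S_N-\theta+U_1+U_2+U_3,
$$
where
$$
\begin{aligned}
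U_1&=\sum_{i\le N}(\alpha(z_i)-\alpha(x_i))(p(x_i)-s_i)\phi_i,\\
U_2&=\sum_{i\le N}\alpha(z_i)\{p(z_i)-p(x_i)+g(z_i)e_i\}\phi_i,\\
U_3&=\sum_{j\le m}\Big(LD_{\tau_j}-\sum_{i\in\mathcal B_j}D_i\Big).
\end{aligned}
$$

Each coordinate of $U_1$ is an $(\mathcal F_i)$-martingale with increments $\lesssim1$. On (5), its predictable variation is $\lesssim Ln\ell$. Lemma 1(ii) and a union bound over the $n\le k$ coordinates give $\|U_1\|\lesssim\sqrt L\,n\ell$ with high probability.

Since $p'=-g$, the expression in braces in $U_2$ has absolute value at most $Ke_i^2/2$. Hence $\|U_2\|\lesssim Ln^{3/2}\ell$.

The $j$th term of $U_3$ is centred given $\mathcal G_j$ and is $\mathcal G_{j+1}$-measurable. Each coordinate has increments $\lesssim L$ and predictable variation at most $L\sum_{i\le N}\|D_i\|_\infty^2$. By (11), $L\le n^2$ and Lemma 1(ii), with high probability
$$
\|U_3\|\lesssim\ell\big(Ln+\sqrt{H_k/n}\,\big).
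$$

Finally, $k-N<2L$ gives $\|S_k-S_N\|\lesssim L\sqrt n$. Altogether,
$$
\|R\tilde\theta_k-S_k\|\lesssim\ell\big(Ln^{3/2}+\sqrt{H_k/n}\,\big). \tag{12}
$$

**Step 3: The information matrix.** Decompose
$$
R-J=\{I-(J_k-J_N)\}+\sum_{i\le N}(\beta(z_i)-\beta(x_i))\phi_i\phi_i^T+\Xi,
$$
where
$$
\Xi=\sum_{j\le m}\Big(L\beta(z_{\tau_j})\phi_{\tau_j}\phi_{\tau_j}^T-\sum_{i\in\mathcal B_j}\beta(z_i)\phi_i\phi_i^T\Big).
$$
We show that the quadratic form of each of the three terms is $\lesssim\eta\,v^T\Gamma v$ in absolute value, for all unit vectors $v$.

The first term has norm $\lesssim Ln\lesssim\eta\lambda$. For the second, Cauchy–Schwarz and (5) give
$$
K\sum_{i\le N}|e_i|(v^T\phi_i)^2\le K\Big(\sum_{i\le N}e_i^2\Big)^{1/2}(nb^2\,v^T\Gamma v)^{1/2}\lesssim\eta\,v^T\Gamma v .
$$

For the third, fix $v$. Then $v^T\Xi v$ is a martingale sum with increments bounded by $\bar X=KLnb^2$. Its predictable variation is at most $\bar XK\,v^T\Gamma v$. Lemma 1(i) with $\nu=\eta/\bar X$ gives
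$$
|v^T\Xi v|\le K\eta\,v^T\Gamma v+y\bar X/\eta
$$
with probability at least $1-2e^{-y}$.

Apply this on a $k^{-2}$-net of the unit sphere with at most $(3k^2)^n$ points, taking $y$ to be a sufficiently large multiple of $n\ell$. Then $y\bar X/\eta\lesssim\eta\lambda$, and the bound holds on the whole net with high probability. Both $\|\Xi\|$ and $\|\Gamma\|$ are $\lesssim nk$. Moving to the nearest net point therefore changes their quadratic forms by $\lesssim1\lesssim\eta\lambda$. The required bound follows for every $v$.

Consequently, $A=J^{-1/2}RJ^{-1/2}$ satisfies
$$
\|A-I\|\lesssim\eta . \tag{13}
$$
By (10), we have $\|A-I\|\le1/2$ once $c_0$ and $c_1$ are large.

**Step 4: Conclusion.** Put $Z=J^{-1/2}S_k$. We have $I+\Gamma\le2KJ$ and $\log\det(I+\Gamma)\le n\log(1+kb^2)$. Lemma 2 thus gives $\|Z\|\lesssim\sqrt{n\ell}$ with high probability. Now
$$
Ar_k=J^{-1/2}(R\tilde\theta_k-S_k)-(A-I)Z .
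$$
By (12) and (13),
$$
\|r_k\|\lesssim\ell\big(Ln^{3/2}+\sqrt{H_k/n}\,\big)/\sqrt\lambda .
$$
Five exceptional events were excluded, with total probability at most $k^{-3q}$.

On every sample path, $P_m\le I$ and $\|\Psi_m\|+\|S_k\|\lesssim k\sqrt n$, so $\|r_k\|\lesssim k^{5/2}$. The exceptional events therefore contribute $\lesssim k^{-1/2}\lesssim\lambda^{-1/2}$ to the $L^q$ norm of $r_k$. Taking $c_0$ and $c_1$ large proves both assertions. ∎

**Remark 3.** Rounding enters only through the martingale $U_3$, so its errors add in squares. This is why every positive exponent $a$ suffices under PE, even when the grid is much coarser than the final accuracy.

## 4 Asymptotic efficiency

In this section $n$ is fixed, and $\varepsilon_k$ is given by (9) with $q=2$. Since $K_k=(\log k)^{o(1)}$, we have $\varepsilon_k\to0$ in each of the following cases:

- the input is PE and $a\in(0,1]$ is arbitrary;
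- $a=1$ and $\lambda_k\ge(\log k)^{2+\gamma}$ for some $\gamma>0$ and all large $k$.

For random inputs we use the information stability condition of [8]:
$$
T_k:=\Delta_k^{1/2}J_k\Delta_k^{1/2}\to I\quad\text{in probability}. \tag{14}
$$
For deterministic inputs, $T_k=I$.

**Theorem 3.** Let Assumptions 1–4 hold and let $\varepsilon_k\to0$.

(i) Almost surely, $\|\tilde\theta_k\|^2=O(\log k/\lambda_k)\to0$. If the input is PE, then $\|\tilde\theta_k\|^2=O(\log\log k/k)$ a.s.

(ii) Suppose that the input is deterministic, or that it is PE and satisfies (14). Then the algorithm is asymptotically efficient:
$$
\Delta_k^{-1/2}\,\mathbb E[\tilde\theta_k\tilde\theta_k^T]\,\Delta_k^{-1/2}\to I,
\qquad
\Delta_k^{-1/2}\tilde\theta_k\xrightarrow{d}N(0,I). \tag{15}
$$

(iii) For deterministic inputs, whenever $k\ge2$ and $\varepsilon_k\le1$,
$$
\big\|\Delta_k^{-1/2}\,\mathbb E[\tilde\theta_k\tilde\theta_k^T]\,\Delta_k^{-1/2}-I\big\|\le3\varepsilon_k . \tag{16}
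$$

*Proof.* (i) Theorem 2 and the Borel–Cantelli lemma give $r_k\to0$ a.s. We have $|w(x_i,s_i)|\le K_{j_0}$ and $J_k\ge\Gamma_k/K_{j_0}$. Lemma 2 with $y=2\log k$, and Borel–Cantelli again, give $\|J_k^{-1/2}S_k\|^2=O(\log k)$ a.s. This proves the first rate.

Under PE, $\tilde\theta_k=J_k^{-1}S_k+o(k^{-1/2})$ a.s. The martingale $S_k$ has bounded increments. The maximal Azuma inequality at dyadic times therefore gives $\|S_k\|=O(\sqrt{k\log\log k})$ a.s., which proves the second rate.

(ii) In both cases, for large $k$, the eigenvalues of $T_k$ lie in a fixed compact subset of $(0,\infty)$. Put $\bar Z_k=\Delta_k^{1/2}S_k$, so that $\mathbb E\bar Z_k\bar Z_k^T=I$. The sum of the squared increments of $\bar Z_k$ is at most a constant times $\operatorname{tr}T_k$. By Burkholder's inequality, $\bar Z_k$ is bounded in $L^4$. Moreover,
$$
\Delta_k^{-1/2}\tilde\theta_k-\bar Z_k=(T_k^{-1}-I)\bar Z_k+\Delta_k^{-1/2}J_k^{-1/2}r_k . \tag{17}
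$$
The first term tends to zero in $L^2$, by (14), bounded convergence and Cauchy–Schwarz. So does the second, by Theorem 2 and the identity $\|\Delta_k^{-1/2}J_k^{-1/2}\|^2=\|T_k^{-1}\|$. This gives the first limit in (15).

The increments of $\bar Z_k$ are uniformly $O(\lambda_k^{-1/2})$, and its predictable variation is $T_k$. The martingale central limit theorem [18, Corollary 3.1] gives $\bar Z_k\xrightarrow{d}N(0,I)$. The second limit follows.

(iii) Here (17) reads $\Delta_k^{-1/2}\tilde\theta_k=\bar Z_k+r_k$. For every unit vector $v$, Cauchy–Schwarz gives
$$
\big|\mathbb E(v^T\bar Z_k+v^Tr_k)^2-1\big|\le2\varepsilon_k+\varepsilon_k^2\le3\varepsilon_k .
$$
∎

For $n=1$, the first limit in (15) is the property proved for the IMPF algorithm in [7, Theorem 4].

## 5 Computational complexity

The $O(\cdot)$ constants in this section may depend on $b$ and the design sequences. They do not depend on $n$, $k$ or $a$.

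**Theorem 4.** Under Assumptions 2 and 4, Algorithm 1 can be run with $O(n^2)$ stored numbers and the following worst-case cost at time $k$.

(i) For arbitrary regressors and $L=n$, the cost is $O(n)$.

(ii) For shift regressors and $L=n^2$, the cost is
$$
O\Big(1+a\log(2n)+\frac{\log^2(2n)}{\log(2nk)}\Big). \tag{18}
$$

*Proof.* Steps 2 and 3 and the product $P_j\Psi_j$ cost $O(n^2)$ per block. We spread the work for block $j$ evenly over the arrival times of block $j+1$. The new estimate is written to a spare array, which becomes the output at time $(j+1)L$. In both cases, two input buffers occupy $O(n^2)$ numbers. In case (i), Step 1 costs $O(nL)$ by direct computation, which proves the claim.

In case (ii), block $j$ is processed between times $jL$ and $2jL$, so it suffices to prove (18) with $k=jL$. Index vector entries by $l=0,\dots,n-1$, and consider the integers
$$
\bar u_i=\lfloor Q_ju_i\rfloor,\qquad
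\bar\vartheta_l=\lfloor Q_j\vartheta_{j-1,l}/\rho_j\rfloor,\qquad
\bar w_i=Q_jw_i^\circ .
$$
Then
$$
z_i^\circ=\operatorname{cut}_j\Big(\frac{\rho_j}{Q_j^2}\sum_l\bar\vartheta_l\bar u_{i-l}\Big),
\qquad
(Y_j)_l=\frac1{Q_j^2}\sum_{i\in\mathcal B_j}\bar w_i\bar u_{i-l}.
$$
Split the block into $n$ segments of length $n$. On each segment, Step 1 consists of $O(n)$ scalar operations and two convolutions of integer sequences of length at most $2n$. In the second convolution, $\bar w$ is reversed.

All entries are bounded in absolute value by
$$
\bar A=\big\lceil Q_j\max\{K_j,\max_{i\le k}|u_i|\}\big\rceil .
$$
This number is known when the block is complete, so the work can be scheduled without knowing $b$. Put $B=4n\bar A^2+1$. Then
$$
\log B=O\big(\log(2n)+a\log k+\log\log(k+2)\big).
$$

Apply Lemma 3 with
$$
r=\min\Big\{n,\ \max\Big\{1,\Big\lfloor\frac{\log(2nk)}{\log B}\Big\rfloor\Big\}\Big\}.
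$$
Since $B^r\le\max\{B,2nk\}$, all integers have size $(2nk)^{O(1)}$, as the cost model requires. Also $1/r\le1/n+2\log B/\log(2nk)$. The cost per sample is therefore
$$
O\Big(1+\frac{\log(2n)\log B}{\log(2nk)}\Big).
$$
Finally,
$$
\log(2n)\log\log(k+2)\le\log^2(2n)+(\log\log(k+2))^2,
$$
and the last term is $O(\log 2k)$. This gives (18). ∎

Theorems 3 and 4 together give the main result.

**Corollary 1.** Consider the FIR system (1)–(2) of any order $n$, under Assumptions 1, 2 and 4. Let the input be PE, and either deterministic or such that (14) holds. Take
$$
L=n^2,\qquad a=\frac1{3+\log n}.
$$
Then Algorithm 1 attains the CR bound in the sense of (15). Its worst-case cost at time $k$ is $O(1+\log^2(2n)/\log(2nk))$. In particular, the cost is $O(\log 2n)$ for all $k$, and $O(1)$ for $k\ge n^{\log n}$.

**Remark 4.** The logarithmic bound does not rely on integer packing. If rounding is omitted, Step 1 can be done with ordinary FFTs at cost $O(\log 2n)$ per sample, and Theorem 2 holds with $H_k=0$. The further reduction to $O(1)$ places about $\log n$ coarse values in one integer of $O(\log 2nk)$ bits. It concerns operation counts, not running time on hardware of a fixed word length.

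**Remark 5.** Accuracy close to the CR bound is reached after polynomially many samples. Suppose that the input is deterministic, that $M_j$ and $K_j$ are constant, and that $\lambda_k\ge\delta k$ for $k\ge n^8$, with $b$ and $\delta$ independent of $n$. For the parameters of Corollary 1, $H_k\le3k^{1-2a}$. The right side of (16) is then
$$
O\Big(\frac{n^{7/2}\log k}{\sqrt k}+\frac{k^{-a}\log k}{\sqrt n}\Big).
$$
Since $k^{-a}\log k\le3+\log n$, this tends to zero as $n\to\infty$, uniformly in $k\ge n^8$. The exponent is large, and subsampling may lengthen the transient compared with [8].

Table 1 compares the algorithms.

**Table 1.** Recursive algorithms with an efficiency guarantee. Under feedback, (14) is assumed.

| Algorithm | Orders covered | Inputs | Operations per sample |
|---|---|---|---|
| IMPF [7] | $n=1$ | deterministic PE | order $n^2$ |
| Two-step [8] | all | PE, feedback allowed | order $n^2$ |
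| Streaming Newton [10] | all | i.i.d. | $O(n)$ on average |
| TRPF, arbitrary regressors | all | PE, feedback allowed | $O(n)$ |
| TRPF, shift regressors | all | PE, feedback allowed | $O(\log 2n)$, eventually $O(1)$ |

Without shift structure, the cost $O(n)$ cannot be improved, even offline. The proof hides one signed entry in each regressor, a device used by Hazan and Koren [19].

Let $\mathbf e_1,\dots,\mathbf e_n$ be the coordinate vectors. Let $\mathcal D_k$ be the set of sequences $\phi_1,\dots,\phi_k\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$ with $\Gamma_k\ge\frac k{2n}I$.

**Theorem 5.** Let $C=0$ and $d_i\sim N(0,1)$. Fix $n$ and $\Lambda\ge1$, and let $k$ be sufficiently large. Suppose that a randomized estimator is given $s_1,\dots,s_k$ and adaptively reads at most $T$ entries of the regressors. If
$$
\mathbb E[\tilde\theta_k\tilde\theta_k^T]\le\Lambda\Delta_k
$$
for all inputs in $\mathcal D_k$ and all $\|\theta\|\le1$, then $T\ge c\,nk/\Lambda$ for an absolute constant $c>0$.

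*Proof.* Draw $\phi_i=\sigma_i\mathbf e_{\iota_i}$, with independent uniform signs $\sigma_i$ and positions $\iota_i$. For large $k$, this input lies in $\mathcal D_k$ with probability at least $0.9$. We may assume that no entry is read twice.

Put $\beta_*=\min_{|z|\le1}\beta(z)$, and define $t>0$ by $t^2=80\Lambda n/(\beta_*k)$. For large $k$ we have $t\le1$. On $\mathcal D_k$, $(\Delta_k)_{ll}\le2n/(\beta_*k)$ for each coordinate $l$.

Comparing $\hat\theta_{k,l}$ with $t/2$ gives a test between $\theta=0$ and $\theta=t\mathbf e_l$. By Chebyshev's inequality, both error probabilities are at most $0.2$. By Pinsker's inequality, the Kullback–Leibler divergence between the two laws of everything the estimator sees is at least $1/2$.

For every $\theta$, the pairs $(s_i,\iota_i)$ are independent and uniformly distributed. Given these pairs, the signs are independent. Under $\theta=0$ they are fair. Under $\theta=t\mathbf e_l$, only the signs with $\iota_i=l$ change, and they have probabilities $F(\pm t)$. Reading one such sign contributes divergence
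$$
-\tfrac12\log\{4F(t)(1-F(t))\}\le t^2 .
$$
Let $N_l$ count the nonzero entries found in coordinate $l$. Condition on all the pairs and on the estimator's internal randomness, which can only increase the divergence. The chain rule then gives $t^2\,\mathbb E_0N_l\ge1/2$. Summing over $l$,
$$
\mathbb E_0\sum_lN_l\ge\frac{\beta_*k}{160\Lambda}.
$$

On the other hand, consider a regressor of which fewer than $n/2$ entries have been read. A further read finds its nonzero entry with probability at most $2/n$. At most $2T/n$ regressors receive $n/2$ or more reads. Hence $\mathbb E_0\sum_lN_l\le4T/n$, and so $T\ge\beta_*nk/(640\Lambda)$. ∎

The bound (16) is uniform over this class. Algorithm 1 with $L=n$ therefore satisfies the covariance hypothesis of Theorem 5 with $\Lambda=2$ for large $k$, and its cost has the optimal order.

## 6 Concluding remarks

Under persistent excitation, an FIR system of any order can be identified from binary-valued observations at the CR bound, with a cost per sample that is eventually independent of the order. Neither a projection nor a prior parameter bound is required. For unstructured regressors, the optimal cost is of order $n$.

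These results concern a new algorithm, whose estimate lags the data by fewer than $2L$ samples. They do not decide whether the unmodified IMPF algorithm is efficient for $n>1$, and we report no numerical experiments. It remains open whether constant cost is possible at sample sizes polynomial in $n$, and how far the transient in Remark 5 can be shortened.

## 7 Appendix

The first lemma is a standard form of Freedman's inequality [20].

**Lemma 1.** Let $X_1,\dots,X_m$ be real martingale differences with $|X_j|\le\bar X$. Let $W$ be the sum of their conditional variances, and let $y>0$.

(i) For $0<\nu\le1/\bar X$, we have $\mathbb P\big(|\sum_jX_j|>\nu W+y/\nu\big)\le2e^{-y}$.

(ii) For $\sigma>0$, we have $\mathbb P\big(W\le\sigma^2,\ |\sum_jX_j|>2\sigma\sqrt y+\bar Xy\big)\le2e^{-y}$.

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E\exp(\pm\nu\sum_jX_j-\nu^2W)\le1$. Markov's inequality gives (i). For (ii), take $\nu=\min\{1/\bar X,\sqrt y/\sigma\}$. ∎

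**Lemma 2** ([21, Theorem 1]). Let $\phi_i$ be predictable vectors, and let $\xi_i$ be real martingale differences with $|\xi_i|\le K$. Put $S=\sum_{i\le k}\xi_i\phi_i$ and $\Gamma=\sum_{i\le k}\phi_i\phi_i^T$. For $y>0$, with probability at least $1-e^{-y}$,
$$
S^T(I+\Gamma)^{-1}S\le K^2\{\log\det(I+\Gamma)+2y\}.
$$

The last lemma combines Kronecker substitution with the FFT [14].

**Lemma 3.** Let $(v_i)$ and $(v_i')$ be integer sequences of length at most $2n$, with absolute values at most an integer $\bar A\ge1$. Put $B=4n\bar A^2+1$, and let $r$ be an integer with $1\le r\le n$. Their convolution can be computed in $O(n+(n/r)\log 2n)$ operations on numbers of size at most $(2n)^{O(1)}B^{2r}$.

*Proof.* Index both sequences from zero and pad them with zeros. Horner's rule forms all the numbers
$$
V_j=\sum_{t=0}^{r-1}v_{jr+t}B^t,\qquad V'_j=\sum_{t=0}^{r-1}v'_{jr+t}B^t
$$
in $O(n)$ operations. The packed sequences have length $O(n/r)$, so the FFT computes their convolution in $O((n/r)\log 2n)$ operations. Its entries are
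$$
(V*V')_l=\sum_{t=0}^{2r-2}c_{l,t}B^t,
\qquad
c_{l,t}=\sum_j\ \sum_{\substack{t_1+t_2=t\\0\le t_1,t_2<r}}v_{jr+t_1}v'_{(l-j)r+t_2}.
$$
Each entry of $v$ occurs at most once in $c_{l,t}$, so $|c_{l,t}|\le2n\bar A^2$. After adding $2n\bar A^2\sum_{t=0}^{2r-2}B^t$, the base-$B$ digits are $c_{l,t}+2n\bar A^2$. Repeated integer division recovers all of them in $O(n)$ operations. Finally,
$$
(v*v')_{lr+t}=c_{l,t}+c_{l-1,t+r},\qquad 0\le t<r,
$$
where coefficients outside their range are zero. ∎
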